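\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\nz}[1]{\left\|#1\right\|_{\Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Unambiguous Velocity of Widely Separated MIMO Radar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far beyond the Doppler aliasing limit of a single transmit-receive pair a widely separated multiple-input-multiple-output (WS-MIMO) radar can tell velocities apart. We work in the narrowband low-rank data model used for matrix completion, with $M_t$ transmitters, $M_r$ receivers, and $Q$ uniformly spaced pulses. On a common carrier, for every antenna geometry and almost every target position, the nearest full ambiguity lies at $Q^{(M_t+M_r-3)/2+o(1)}$ times the single-pair limit. For generic distinct carriers, the exponent rises to $(M_tM_r-2)/2$, which no choice of carriers improves. At the worst position of a surveillance area, for almost every geometry, the common-carrier exponent falls to $(M_t+M_r-5)/4$. In each case, we also find the limiting peak velocity sidelobe of the ambiguity function, which is an explicit staircase function of the search radius. Random sampling at reduced rates leaves these staircases unchanged.
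\end{abstract}

\section{Introduction}
\label{sec:intro}

A widely separated multiple-input-multiple-output (WS-MIMO) radar observes a target from many directions and processes the echoes of all its transmit (Tx) and receive (Rx) antennas together \cite{haimovich}. Each Tx-Rx pair senses a different component of the target velocity, so the radar can estimate the whole velocity vector. The accuracy of this estimate and its dependence on antenna placement have been characterized by Cram\'er-Rao bounds \cite{he}. Ambiguity functions (AFs) for such radars are defined in \cite{radmard,ilioudis}, and the velocity resolution of near-field arrays is analyzed in \cite{wachowiak}.

Sun, Hu, Mishra, and Petropulu \cite{sun} arrange the samples of each Tx-Rx pair over a pulse train into a low-rank matrix. They recover it from a fraction of its entries by matrix completion (MC) and then search for the target position and velocity. Each matrix depends on the Doppler shift only modulo the pulse repetition frequency (PRF). Accordingly, their first operating condition limits each velocity component to one wavelength per pulse repetition interval (PRI). For the parameters of their experiments, this limit is $2.4$ m/s. Yet their simulated target moves at $10$ m/s along each axis. Estimation is not hopeless in this situation, because a velocity offset that is invisible to one pair is usually visible to another. This raises a question: \emph{what is the unambiguous velocity of all the data matrices taken together?}

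The established ways of extending the unambiguous velocity add diversity by design. These include staggered or aperiodic pulse trains \cite{skolnik,dash}, and multiple carriers or subarrays combined through the Chinese remainder theorem \cite{xu,guo}. In the latter methods, the unambiguous region is fixed by a least common multiple of the chosen moduli. In a WS-MIMO radar with one PRF and one carrier, the moduli are set by the bearings of the antennas as seen from the target. They cannot be chosen, they vary with the target position, and they are tied to each other because every antenna takes part in many pairs. We are not aware of earlier work that determines the unambiguous velocity, or the height of the distant velocity sidelobes, in this setting.

In this paper, we determine both as the number of pulses $Q$ grows. We prove matching upper and lower exponents in three cases: a common carrier at a typical target position, generic distinct carriers at a typical position, and a common carrier at the worst position of a surveillance area. The first two results hold for every placement of distinct antennas, including circular and L-shaped arrays. With $M_t$ transmitters and $M_r$ receivers on a common carrier, the $M_tM_r$ pairs resolve aliasing only as well as $M_t+M_r-1$ independent measurements. Generic carriers restore all $M_tM_r$.

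Our methods come from metric Diophantine approximation, which has been applied earlier to interference alignment \cite{motahari}. For typical positions, we use the criterion of Aka, Breuillard, Rosenzweig, and de Saxc\'e \cite{abrs}, which builds on \cite{km,kmw}. Our contribution there is to show that every WS-MIMO geometry satisfies it. That criterion discards a null set of positions and so says nothing about the worst one. For the worst position, we give a direct proof by first and second moments over the antenna locations.

Section~\ref{sec:model} describes the signal model and the effect of reduced-rate sampling. Sections~\ref{sec:typical} and \ref{sec:worst} treat typical and worst-case positions, respectively. Section~\ref{sec:num} evaluates the results for the array of \cite{sun}, and Section~\ref{sec:summ} concludes.

Vectors and matrices are written in boldface, and $\be_i$ is the $i$-th standard basis vector. The Euclidean norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. The distance from a real number $x$ to the nearest integer is $\nz{x}$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Constants may change from line to line, but they never depend on $Q$, the tolerance $\varepsilon$, or the search radius. ``Almost every'' refers to Lebesgue measure.

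\section{System Model}
\label{sec:model}

We recall the data matrices of \cite{sun}, allowing one carrier per transmitter, and define two measures of their velocity ambiguity.

\subsection{WS-MIMO Radar}

The radar has $M=M_t+M_r$ antennas at positions $\ba_1,\dots,\ba_M\in\R^2$. The index $m\in\{1,\dots,M_t\}$ denotes a transmitter and $n\in\{M_t+1,\dots,M\}$ a receiver. Transmitter $m$ sends $Q$ pulses with PRI $T_{\rm PRI}$ on the carrier $\kappa_mf_c$, where $\kappa_m>0$ and the reference frequency $f_c$ has wavelength $\lambda$. Code division multiplexing on a common carrier corresponds to $\kappa_m=1$ for all $m$.

For a target at $\bp$, define the bearing vectors $\bu_i=(\bp-\ba_i)/\|\bp-\ba_i\|$. If the target has velocity $\bm\nu$, the Doppler shift and the noise-free data matrix of the pair $(m,n)$ are
\begin{align}
f_{mn}=\frac{\kappa_m}{\lambda}\ip{\bm\nu}{\bu_m+\bu_n},\qquad
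\mathbf Z_{mn}(\bp,\bm\nu)=\beta_{mn}\left[e^{\mathrm j2\pi qf_{mn}T_{\rm PRI}}\right]_{q=0}^{Q-1}\mathbf s_{mn}^T(\bp). \label{eq:Z}
\end{align}
Here, $\beta_{mn}\ne0$ is an unknown reflectivity, and $\mathbf s_{mn}(\bp)$ is the transmitted code, delayed and padded with zeros to fill the sampling window.

\subsection{Operating Conditions}

Our analysis is carried out under the following conditions.
\begin{description}
\item[\textbf{C1}] ``Separated antennas'': The positions $\ba_i$ are distinct, $M_t,M_r\ge1$, and $M\ge5$.
\item[\textbf{C2}] ``Surveillance area'': The target lies in a compact set $\mathcal S\subset\R^2$ that has nonempty interior and contains no antenna.
\item[\textbf{C3}] ``Unimodular codes'': Each code has $N$ entries of modulus one. The code and window lengths do not depend on $Q$.
\item[\textbf{C4}] ``Narrowband model'': Equation \eqref{eq:Z} is used at all velocities under consideration.
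\end{description}
Condition \textbf{C4} neglects range migration and intrapulse Doppler, as in \cite{sun}. Thus, we study the ambiguity that remains in the pulse-to-pulse phases. We do not require the Doppler shifts to be smaller than the PRF.

\subsection{Velocity Ambiguity of the Data Matrices}

Consider two velocities $\bm\nu,\bm\nu'$ at the same position, and let $\bw=(\bm\nu'-\bm\nu)T_{\rm PRI}/\lambda$ be their normalized offset. With the signed bearings $\bb_m=\bu_m$ and $\bb_n=-\bu_n$, the Doppler offset of the pair $(m,n)$ in units of the PRF is
\begin{align}
x_{mn}(\bp,\bw)=\kappa_m\ip{\bw}{\bu_m+\bu_n}=\kappa_m\ip{\bw}{\bb_m-\bb_n}. \label{eq:x}
\end{align}
The squared normalized correlation of $\mathbf Z_{mn}(\bp,\bm\nu)$ and $\mathbf Z_{mn}(\bp,\bm\nu')$ is $\Phi_Q(x_{mn})$, where
\begin{align}
\Phi_Q(x)=\Big|\frac1Q\sum_{q=0}^{Q-1}e^{\mathrm j2\pi qx}\Big|^2,\qquad
1-\frac{\pi^2Q^2\nz{x}^2}{3}\le\Phi_Q(x)\le\min\Big\{1,\frac1{4Q^2\nz{x}^2}\Big\}. \label{eq:fejer}
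\end{align}
The velocity AF is the average
\begin{align}
\mathcal F_Q(\bp,\bw)=\frac1{M_tM_r}\sum_{m,n}\Phi_Q\big(x_{mn}(\bp,\bw)\big).
\end{align}
This is the cut at zero position offset of the AF of \cite{ilioudis} adopted in \cite{sun}, for orthogonal waveforms of unit energy.

We define the \emph{aliasing radius} at tolerance $\varepsilon$ and the \emph{peak sidelobe level} up to radius $Q^\rho$ as
\begin{align}
V(\bp,\varepsilon)&=\inf\Big\{\|\bw\|:\ \|\bw\|\ge\tfrac14,\ \max_{m,n}\nz{x_{mn}(\bp,\bw)}\le\varepsilon\Big\},\\
P_Q(\bp,\rho)&=\max_{1/4\le\|\bw\|\le Q^\rho}\mathcal F_Q(\bp,\bw).
\end{align}
The excluded disc $\|\bw\|<1/4$ is a region in which no common-carrier pair wraps around. Any other fixed inner radius gives the same results. Since the Doppler resolution is $1/Q$, the unambiguous velocity is $V(\bp,1/Q)\lambda/T_{\rm PRI}$. A smaller $\varepsilon$ describes Doppler estimates that are finer than the resolution.

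We regard a set of pairs as a bipartite graph on the antennas. Define
\begin{align}
E(r)=\max\{st:\ s,t\in\Z,\ 1\le s\le M_t,\ 1\le t\le M_r,\ s+t\le r+1\}. \label{eq:E}
\end{align}
The maximum is attained with $s+t=\min\{r+1,M\}$.

\begin{proposition}\label{prop:graph}
A set of pairs that contains no forest with $r+1$ edges has at most $E(r)$ elements.
\end{proposition}
\begin{IEEEproof}
Suppose that the set is nonempty and that its $l$-th connected component has $s_l\ge1$ transmitters and $t_l\ge1$ receivers. A spanning forest has $\sum_l(s_l+t_l-1)\le r$ edges. Hence, $s=\sum_ls_l$ and $t=1+\sum_l(t_l-1)$ are admissible in \eqref{eq:E}. Since $t_l\le t$, the number of pairs is at most $\sum_ls_lt_l\le st$.
\end{IEEEproof}

\subsection{Reduced-Rate Sampling}

Suppose that each entry of a data matrix is observed independently with probability $\zeta=\zeta(Q)$. Let $\mathcal F_Q^\Omega$ be the AF formed from the normalized correlations of the observed entries only.

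\begin{proposition}\label{prop:sampling}
If $\zeta Q/\log Q\to\infty$, then $\sup_{\bp\in\mathcal S,\,\bw\in\R^2}|\mathcal F_Q^\Omega(\bp,\bw)-\mathcal F_Q(\bp,\bw)|\to0$ almost surely.
\end{proposition}
\begin{IEEEproof}
Fix a pair and a delay bin. Let $h_q$ be the number of observed entries of row $q$ among the $N$ columns occupied by the echo, and put $D(x)=(\zeta NQ)^{-1}\sum_qh_qe^{\mathrm j2\pi qx}$. By \textbf{C3}, sampling replaces $\Phi_Q(x)=|\Ex D(x)|^2$ by $|D(x)/D(0)|^2$. For fixed $\eta\in(0,1)$, Bernstein's inequality gives $\Pr(|D(x)-\Ex D(x)|>\eta)\le4e^{-\eta^2\zeta NQ/C}$. This remains summable in $Q$ after a union bound over the $Q^2$ points $x\in Q^{-2}\Z\cap[0,1)$ and the finitely many pairs and bins. Both $D(x)/D(0)$ and $\Ex D(x)$ are $1$-periodic with derivatives bounded by $2\pi Q$, so passing to all $x$ adds an error $O(1/Q)$. The Borel-Cantelli lemma completes the proof.
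\end{IEEEproof}

Consequently, every limit of the peak sidelobe level below also holds for the partially observed matrices that are sent to the fusion center.

\section{Ambiguity at a Typical Target Position}
\label{sec:typical}

Throughout this section, the antenna positions are fixed and arbitrary. The $M$ bearings then depend on only two free parameters, so they cannot be treated as independent random variables. We use the following property instead.

\subsection{Independence of the Bearings}

\begin{proposition}\label{prop:indep}
The functions $\bp\mapsto\det[\bu_i,\bu_l]$, $i<l$, are linearly independent on every nonempty open subset of $\R^2\setminus\{\ba_1,\dots,\ba_M\}$. Consequently, if $\det[\sum_i\xi_i\bu_i,\sum_i\xi_i'\bu_i]$ vanishes on such a set, then $\bm\xi,\bm\xi'\in\R^M$ are linearly dependent. If $\sum_i\xi_i\bu_i$ vanishes on such a set, then $\bm\xi=\mathbf 0$.
\end{proposition}
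\begin{IEEEproof}
Suppose that $\sum_{i<l}\gamma_{il}\det[\bu_i,\bu_l]$ vanishes on an open set, and put $\gamma_{li}=-\gamma_{il}$. The sum is analytic on the connected set $\R^2\setminus\{\ba_1,\dots,\ba_M\}$, so it vanishes everywhere on that set.

Fix $i$ and a unit vector $\be$, and let $\bp=\ba_i+t\be$ with $|t|<\min_{l\ne i}\|\ba_l-\ba_i\|$. Then $\bu_i=\operatorname{sgn}(t)\be$. The identity becomes $\operatorname{sgn}(t)A(t)+B(t)=0$, where $A(t)=\sum_{l\ne i}\gamma_{il}\det[\be,\bu_l]$ and $B(t)$ collects the terms without $\bu_i$. Both $A$ and $B$ are analytic across $t=0$. Hence, $B+A$ and $B-A$ vanish identically, and so does $A$. As $\be$ is arbitrary, $\sum_{l\ne i}\gamma_{il}\det[\bu_i,\bu_l]$ vanishes near $\ba_i$ and thus everywhere.

The same argument, applied to this shorter sum at $\ba_l$, gives $\gamma_{il}\det[\bu_i,\bu_l]\equiv0$. This determinant is nonzero off the line through $\ba_i$ and $\ba_l$, so $\gamma_{il}=0$.

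The second claim is the case $\gamma_{il}=\xi_i\xi_l'-\xi_l\xi_i'$. The third follows from the second by letting $\bm\xi'$ vary.
\end{IEEEproof}

In particular, for linearly independent $\bm\xi,\bm\xi'$, the planar vectors $\sum_i\xi_i\bu_i$ and $\sum_i\xi'_i\bu_i$ are linearly independent for almost every $\bp$, because their determinant is a nonzero analytic function.

\subsection{Bounds on Simultaneous Aliasing}

Aliases are supplied by Dirichlet's classical pigeonhole argument.

\begin{proposition}\label{prop:dirichlet}
Let $y_1,\dots,y_r$ be linear forms on $\R^2$, where $r\ge2$ and $y_1,y_2$ are linearly independent. For every $\varepsilon\in(0,1)$, there is a vector $\bw$ with $1/4\le\|\bw\|\lesssim\varepsilon^{-(r-2)/2}$ and $\max_l\nz{y_l(\bw)}\le\varepsilon$.
\end{proposition}
\begin{IEEEproof}
The set $\{\bw:y_1(\bw),y_2(\bw)\in\Z\}$ is a lattice. Take a sublattice with minimum distance at least $1/4$. It has more than $\lceil1/\varepsilon\rceil^{r-2}$ points in a disc of radius $C\varepsilon^{-(r-2)/2}$. For two of them, the values of $(y_3,\dots,y_r)$ modulo $1$ lie in the same cube of side at most $\varepsilon$. Their difference is the required vector.
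\end{IEEEproof}

For the converse, we need the following case of \cite[Theorems 1.5 and 1.10]{abrs}, in which all weights equal one.

\begin{theorem}\label{thm:abrs}
\cite{abrs} Let $r\ge3$, let $\mathcal U$ be a connected open subset of a Euclidean space, and let $\mathbf X:\mathcal U\to\R^{(r-2)\times r}$ be real analytic with values of rank $r-2$. Suppose that for each subspace $\mathcal W\subset\R^r$ there is a point $z\in\mathcal U$ with
\begin{align}
\dim\big(\mathcal W\cap\ker\mathbf X(z)\big)\le\frac2r\dim\mathcal W. \label{eq:pencil}
\end{align}
Then, for almost every $z\in\mathcal U$ and every $\eta>0$, there is a constant $c>0$ such that $\|\mathbf X(z)\bg\|\ge c\|\bg\|^{-2/(r-2)-\eta}$ for all nonzero $\bg\in\Z^r$.
\end{theorem}

\begin{proposition}\label{prop:extremal}
Let $\mathcal E$ be a set of $r\ge3$ pairs. Consider the property that, for every $\eta>0$,
\begin{align}
\max_{(m,n)\in\mathcal E}\nz{x_{mn}(\bp,\bw)}\gtrsim\|\bw\|^{-2/(r-2)-\eta}\quad\text{for all }\|\bw\|\ge\tfrac14, \label{eq:extremal}
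\end{align}
where the constant may depend on $\bp$, $\bm\kappa=(\kappa_m)_m$, and $\eta$.
\begin{enumerate}
\item If $\mathcal E$ is a forest, the property holds for every $\bm\kappa$ and almost every $\bp$.
\item For arbitrary $\mathcal E$, it holds for almost every $(\bm\kappa,\bp)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $z=\bp$ in the first case and $z=(\bm\kappa,\bp)$ in the second. Let $\mathbf H(z)\in\R^{r\times2}$ have rows $\kappa_m(\bu_m+\bu_n)^T$, $(m,n)\in\mathcal E$. Write $\mathbf H_1$ for its first two rows and $\mathbf H_2$ for the others. By Proposition~\ref{prop:indep}, $\mathbf H_1$ is invertible on an open set of full measure. It suffices to work in an open box $\mathcal U$ inside this set. There, $\mathbf X=[-\mathbf H_2\mathbf H_1^{-1},\ \mathbf I_{r-2}]$ is analytic and its kernel is the range of $\mathbf H$.

Assume for the moment that Theorem~\ref{thm:abrs} applies. Let $\bg$ be an integer vector nearest to $\mathbf H\bw$, so that the left side of \eqref{eq:extremal} is $\|\mathbf H\bw-\bg\|_\infty$. If $\bg=\mathbf 0$, this is bounded below by a positive constant. Otherwise, $\|\bg\|\lesssim\|\bw\|$ and $\|\mathbf X\bg\|=\|\mathbf X(\bg-\mathbf H\bw)\|\lesssim\|\mathbf H\bw-\bg\|_\infty$, which gives \eqref{eq:extremal}.

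It remains to check \eqref{eq:pencil}. For $\mathcal A=\mathcal W^\perp$, we have $\dim(\mathcal W\cap\ker\mathbf X)=2-\dim(\mathbf H^T\mathcal A)$. Thus, we need $\dim(\mathbf H^T(z)\mathcal A)\ge2\dim\mathcal A/r$ for some $z$. This follows from two statements:
\begin{itemize}
\item[(i)] If $\mathbf H^T(z)\bm\alpha=\mathbf0$ for all $z\in\mathcal U$, then $\bm\alpha=\mathbf0$.
\item[(ii)] If $\dim(\mathbf H^T(z)\mathcal A)\le1$ for all $z\in\mathcal U$, then $\dim\mathcal A\le r/2$.
\end{itemize}
To prove them, note that $\mathbf H^T\bm\alpha=\sum_i\xi_i\bu_i$, where $\bm\xi=\mathbf B_{\bm\alpha}\bm\kappa$ and the matrix $\mathbf B_{\bm\alpha}\in\R^{M\times M_t}$ is defined by
\begin{align}
\mathbf B_{\bm\alpha}\bm\kappa=\sum_{(m,n)\in\mathcal E}\alpha_{mn}\kappa_m(\be_m+\be_n). \label{eq:B}
\end{align}

\textit{1) Fixed carriers}: The vectors $\be_m+\be_n$ of a forest are linearly independent, as is seen by removing leaves. So $\bm\alpha\mapsto\mathbf B_{\bm\alpha}\bm\kappa$ is injective. Proposition~\ref{prop:indep} gives (i), and it gives $\dim\mathcal A\le1$ in (ii).

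\textit{2) Variable carriers}: The $(n,m)$ entry of $\mathbf B_{\bm\alpha}$ is $\alpha_{mn}$, so $\bm\alpha\mapsto\mathbf B_{\bm\alpha}$ is injective. In (i), Proposition~\ref{prop:indep} shows that $\mathbf B_{\bm\alpha}\bm\kappa=\mathbf0$ on an open set of $\bm\kappa$. Hence, $\bm\alpha=\mathbf0$.

In (ii), we may assume that $\dim\mathcal A\ge2$. Take linearly independent $\bm\alpha,\bm\alpha'\in\mathcal A$. By Proposition~\ref{prop:indep}, the vectors $\mathbf B_{\bm\alpha}\bm\kappa$ and $\mathbf B_{\bm\alpha'}\bm\kappa$ are dependent on an open set of $\bm\kappa$, and therefore for all $\bm\kappa\in\R^{M_t}$. Write $\mathbf B_{\bm\alpha'}\bm\kappa=\mu(\bm\kappa)\mathbf B_{\bm\alpha}\bm\kappa$ wherever $\mathbf B_{\bm\alpha}\bm\kappa\neq\mathbf0$. If $\mathbf B_{\bm\alpha}\bm\kappa$ and $\mathbf B_{\bm\alpha}\bm\kappa'$ are independent, evaluation at $\bm\kappa+\bm\kappa'$ gives $\mu(\bm\kappa)=\mu(\bm\kappa')$. If $\mathbf B_{\bm\alpha}$ had rank at least two, $\mu$ would thus be constant on an open set, and $\bm\alpha'$ would be a multiple of $\bm\alpha$. So $\mathbf B_{\bm\alpha}$ has rank one, and so does $\mathbf B_{\bm\alpha'}$. Evaluation at a point outside both kernels shows that their ranges agree.

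Hence, all columns of all $\mathbf B_{\bm\alpha}$, $\bm\alpha\in\mathcal A$, are multiples of one vector $\bm\xi_0\ne\mathbf0$. Let $\mathcal T$ be the set of $m$ for which the $m$-th column is nonzero for some $\bm\alpha\in\mathcal A$. By injectivity, $|\mathcal T|\ge\dim\mathcal A\ge2$. For each $m\in\mathcal T$, the vector $\bm\xi_0$ is a combination of the vectors $\be_m+\be_n$ with $(m,n)\in\mathcal E$. This holds for two values of $m$, so all transmitter coordinates of $\bm\xi_0$ vanish and its receiver coordinates sum to zero. At least two receiver coordinates are therefore nonzero, and both of these receivers are paired in $\mathcal E$ with every $m\in\mathcal T$. Thus, $r\ge2|\mathcal T|\ge2\dim\mathcal A$.
\end{IEEEproof}

\subsection{Aliasing Radius and Peak Sidelobe Level}

The two bounds combine to give our first main result.

\begin{theorem}\label{thm:typical}
(Typical position): Fix any antenna geometry satisfying \textbf{C1}. In the following statements, $\rho$ is any positive number with $2\rho\notin\Z$.
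\begin{enumerate}
\item Let all $\kappa_m$ be rational, as for a common carrier. Then, for almost every $\bp$,
\begin{align}
\lim_{\varepsilon\to0}\frac{\log V(\bp,\varepsilon)}{\log(1/\varepsilon)}=\frac{M_t+M_r-3}{2},\qquad
\lim_{Q\to\infty}P_Q(\bp,\rho)=\frac{E(\lfloor2\rho\rfloor+2)}{M_tM_r}. \label{eq:cdm}
\end{align}
\item For almost every $\bm\kappa$ and almost every $\bp$,
\begin{align}
\lim_{\varepsilon\to0}\frac{\log V(\bp,\varepsilon)}{\log(1/\varepsilon)}=\frac{M_tM_r-2}{2},\qquad
\lim_{Q\to\infty}P_Q(\bp,\rho)=\min\Big\{1,\frac{\lfloor2\rho\rfloor+2}{M_tM_r}\Big\}. \label{eq:fdm}
\end{align}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We discard the finitely many null sets that arise from Propositions~\ref{prop:indep} and \ref{prop:extremal}. Put $r=\lfloor2\rho\rfloor+2$, so that $r-2<2\rho<r-1$. Choose $\eta>0$ with
\begin{align}
(1+\eta)\frac{r-2}{2}<\rho,\qquad\rho\Big(\frac2{r-1}+\eta\Big)<1-\eta. \label{eq:eta}
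\end{align}

\textit{1) Rational carriers}: Take $J\ge3$ antennas $i_1,\dots,i_J$. Apply Proposition~\ref{prop:dirichlet} to the $J-1$ forms $\ip{\bw}{\bb_{i_l}-\bb_{i_1}}$, $l\geq 2$, and multiply the resulting vector by a common denominator of the $\kappa_m$. By \eqref{eq:x}, after rescaling $\varepsilon$ by a constant, we obtain a vector $\bw$ with
\begin{align}
\tfrac14\le\|\bw\|\lesssim\varepsilon^{-(J-3)/2},\qquad\nz{x_{mn}}\le\varepsilon\ \text{ for all pairs among these antennas}. \label{eq:block}
\end{align}
The case $J=M$ bounds $V$ from above. Proposition~\ref{prop:extremal}, applied to a spanning tree with its $M-1$ edges, gives the matching lower exponent.

Next, apply \eqref{eq:block} with $\varepsilon=Q^{-1-\eta}$ to a set of $J=\min\{r+1,M\}$ antennas that forms $E(r)$ pairs. By \eqref{eq:eta}, $\|\bw\|\le Q^\rho$ for large $Q$. By \eqref{eq:fejer}, $\mathcal F_Q(\bp,\bw)\ge E(r)/(M_tM_r)-o(1)$.

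Conversely, let $1/4\le\|\bw\|\le Q^\rho$. By Proposition~\ref{prop:extremal} and \eqref{eq:eta}, once $Q$ exceeds a threshold independent of $\bw$, the pairs with $\nz{x_{mn}}\le Q^{-1+\eta}$ contain no forest with $r+1$ edges. Proposition~\ref{prop:graph} shows that there are at most $E(r)$ of them. Every other pair has $\Phi_Q(x_{mn})\le Q^{-2\eta}$. This proves \eqref{eq:cdm}.

\textit{2) Generic carriers}: Propositions~\ref{prop:dirichlet} and \ref{prop:extremal}, applied to all $M_tM_r$ forms $x_{mn}$, give the exponent of $V$. Proposition~\ref{prop:dirichlet}, applied with $\varepsilon=Q^{-1-\eta}$ to any $\min\{r,M_tM_r\}$ of the forms, bounds $P_Q$ from below. Proposition~\ref{prop:extremal} now holds for every set of $r+1$ pairs. So, for large $Q$, at most $r$ pairs have $\nz{x_{mn}}\le Q^{-1+\eta}$ at any $\bw$ in the annulus, which gives the upper bound.
\end{IEEEproof}

{\bf Remarks:} The geometry affects only the constants and the exceptional positions in Theorem~\ref{thm:typical}. On a common carrier, aliasing the edges of a tree aliases all pairs among its antennas. For this reason, the staircase in \eqref{eq:cdm} rises quadratically until the smaller of the two arrays is exhausted, whereas that in \eqref{eq:fdm} is linear. Proposition~\ref{prop:dirichlet} applies to every $\bm\kappa$, so no choice of carriers improves on \eqref{eq:fdm}.

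\section{Worst-Case Performance Analyses}
\label{sec:worst}

The constants in Theorem~\ref{thm:typical} depend on $\bp$. A guarantee for a surveillance area must hold at all of its points at once. Our second main result gives the exact cost of this requirement. In this section, $\kappa_m=1$ for all $m$.

\begin{theorem}\label{thm:worst}
(Worst position): Fix $\mathcal S$. For almost every geometry $(\ba_1,\dots,\ba_M)\in(\R^2\setminus\mathcal S)^M$ and every $\rho>0$ with $4\rho\notin\Z$,
\begin{align}
\lim_{\varepsilon\to0}\frac{\log\inf_{\bp\in\mathcal S}V(\bp,\varepsilon)}{\log(1/\varepsilon)}=\frac{M_t+M_r-5}{4},\qquad
\lim_{Q\to\infty}\max_{\bp\in\mathcal S}P_Q(\bp,\rho)=\frac{E(\lfloor4\rho\rfloor+4)}{M_tM_r}. \label{eq:worst}
\end{align}
\end{theorem}

We call a set of pairs \emph{$(\varepsilon,R)$-aliased} if there are $\bp\in\mathcal S$ and $\bw$ with $1/4\le\|\bw\|\le R$ such that $\nz{x_{mn}(\bp,\bw)}\le\varepsilon$ for every pair in the set. This property is monotone in $\varepsilon$ and $R$. The next two propositions concern open ranges of an exponent $\tau$. It therefore suffices to prove each of them for one rational $\tau$ at a time, along $\varepsilon=2^{-1},2^{-2},\dots$, and up to constant factors in $\varepsilon$.

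\subsection{Absence of Aliases}

\begin{proposition}\label{prop:first}
For almost every geometry, every forest with $r\ge5$ edges, and every $\tau\in(0,(r-4)/4)$, the forest is not $(\varepsilon,\varepsilon^{-\tau})$-aliased when $\varepsilon$ is small enough.
\end{proposition}
\begin{IEEEproof}
Almost every geometry has no three collinear antennas. Such geometries are covered by countably many products $\mathcal D_1\times\dots\times\mathcal D_M$ of closed discs that avoid $\mathcal S$ and of which no three meet a common line. Fix one product, and draw the $\ba_i\in\mathcal D_i$ independently and uniformly.

By compactness, there is a constant $c_0>0$ with the following property. For every $\bp\in\mathcal S$ and every unit vector $\be$, at most two discs contain a point $\ba_i$ with $|\det[\be,\bb_i]|<c_0$. We call these discs critical.

Fix $\bp\in\mathcal S$ and $\bw=W\be$ with $W\ge1/4$. The angle of $\bb_i$ has a uniformly bounded density. Hence, the density of $\ip{\bw}{\bb_i}$ at $t\in(-W,W)$ is $\lesssim(W^2-t^2)^{-1/2}$, and it is $\lesssim1/W$ if the disc is not critical. Summing over integer translates, the density modulo $1$ is $\lesssim\nz{t-W}^{-1/2}+\nz{t+W}^{-1/2}$ in general and $\lesssim1$ in the noncritical case. For small $\delta$, the function $\pi_i(y)=\Pr(\nz{\ip{\bw}{\bb_i}-y}\le\delta)$ therefore satisfies
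\begin{align}
\pi_i(y)\lesssim\delta\sum_\pm\big(\delta+\nz{y\pm W}\big)^{-1/2},\qquad\int_0^1\pi_i(y)^2\,dy\lesssim\delta^2\log\frac1\delta,
\end{align}
and $\pi_i(y)\lesssim\delta$ for a noncritical disc.

Consider a tree with vertex set $\mathcal J$. If all its edges satisfy $\nz{x_{mn}}\le\delta/M$, then all numbers $\ip{\bw}{\bb_i}$, $i\in\mathcal J$, lie within $\delta$ of $y$ modulo $1$ for every $y$ in an interval of length $2\delta/M$. The probability of this event is thus
\begin{align}
\lesssim\frac1\delta\int_0^1\prod_{i\in\mathcal J}\pi_i(y)\,dy\lesssim\delta^{|\mathcal J|-1}\log\frac1\delta.
\end{align}
Here, we applied the Cauchy-Schwarz inequality to two factors that include the critical ones. Different trees of a forest use different antennas, so the probability for the whole forest is $\lesssim\delta^r\log^M(1/\delta)$.

Put $R=\varepsilon^{-\tau}$. Take an $(\varepsilon/R)$-net of $\mathcal S$ and an $\varepsilon$-net of the annulus $1/4\le\|\bw\|\le R$. Their product has $\lesssim(R/\varepsilon)^4$ points, and moving $(\bp,\bw)$ to the net changes each $x_{mn}$ by $O(\varepsilon)$. With $\delta=C\varepsilon$, the forest is $(\varepsilon,R)$-aliased with probability $\lesssim\varepsilon^{r-4-4\tau}\log^M(1/\varepsilon)$. This is summable over dyadic $\varepsilon$, and the Borel-Cantelli lemma applies.
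\end{IEEEproof}

\subsection{Existence of Aliases}

The pigeonhole argument cannot exploit the two position parameters, because the Doppler shifts are not linear in them. We use a second moment instead. Two ingredients of the proof are classical: the separation of parallel from nonparallel integer vectors \cite{sprindzuk}, and the use of oscillatory integrals to count integer points near a curve \cite{huxley}.

\begin{proposition}\label{prop:second}
For almost every geometry, every set of $J\ge5$ antennas, and every $\tau>(J-5)/4$, the set of all pairs among these antennas is $(\varepsilon,\varepsilon^{-\tau})$-aliased when $\varepsilon$ is small enough.
\end{proposition}
\begin{IEEEproof}
Label the chosen antennas $1,\dots,J$. Define
\begin{align}
k=J-5,\qquad R=\varepsilon^{-\tau},\qquad\eta_0=4-k/\tau\in(0,4],\qquad\eta=\eta_0/12,
\end{align}
so that $\varepsilon^{-k}=R^{4-\eta_0}$. We proceed in five steps.

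\textit{1) A smoothed count of aliases}: Given distinct antenna positions, choose an interior point of $\mathcal S$ that lies on no line through two of them. Choose a small closed disc $\mathcal S_0\subset\mathcal S$ about this point, small closed discs $\mathcal D_i$ about the antennas that avoid $\mathcal S$, and closed arcs $I_0,I_1,\dots,I_J$ of the unit circle with two properties. First, $\bb_i\in I_i$ whenever $\bp\in\mathcal S_0$ and $\ba_i\in\mathcal D_i$. Second, vectors from different arcs are never parallel or antiparallel. The interiors of countably many such products $\prod_i\mathcal D_i$ cover all geometries. So we may fix one product and draw the $\ba_i$ independently, each from a smooth density that is positive exactly on the interior of $\mathcal D_i$.

Let $\psi\ge0$ be smooth, supported in $[-1,1]$, and of integral one. Put $\Psi(x)=\varepsilon^{-1}\sum_{l\in\Z}\psi((x-l)/\varepsilon)$. This periodic function has mean one and vanishes unless $\nz{x}\le\varepsilon$. Both its maximum and the sum of the moduli of its Fourier coefficients are $\lesssim1/\varepsilon$. Let $z=(\bp,\bw,y)$ be uniform on $\mathcal S_0\times\mathcal V\times[0,1]$, where $\mathcal V=\{\bw:R/2\le\|\bw\|\le R,\ \bw/\|\bw\|\in I_0\}$. Define
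\begin{align}
Y=\Ex_z\prod_{i=1}^J\Psi(\phi_i),\qquad\phi_i=\ip{\bw}{\bb_i}-y.
\end{align}
If $Y>0$, then all pairs are $(2\varepsilon,R)$-aliased by \eqref{eq:x}.

Write $\ba_i$ in polar coordinates about $\bp$, with $t_i=\|\bp-\ba_i\|$ and $\theta_i$ the angle of $\bb_i$. The density of $(t_i,\theta_i)$ is smooth and compactly supported, with bounds that are uniform in $\bp$. The phase $\phi_i$ does not depend on $t_i$. By the choice of $I_0$, it satisfies $|\partial\phi_i/\partial\theta_i|\asymp R$, and its higher derivatives are $O(R)$. Repeated integration by parts gives
\begin{align}
\Ex_{\ba_i}e^{\mathrm j2\pi l\phi_i}=O(R^{-A})\quad\text{for every fixed }A,\text{ uniformly in }l\in\Z\setminus\{0\}. \label{eq:angular}
\end{align}
Since $1/\varepsilon$ is a fixed power of $R$, it follows that $\Ex Y=1+O(1/R)$.

For the second moment, let $z'=(\bp',\bw',y')$ be an independent copy of $z$, with phases $\phi'_i$. Then
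\begin{align}
\Ex Y^2=\Ex_{\bp,\bp'}G(\bp,\bp'),\qquad G=\Ex_{\bw,y,\bw',y'}\prod_{i=1}^JK_i,\qquad K_i=\Ex_{\ba_i}\Psi(\phi_i)\Psi(\phi_i').
\end{align}
From now on, $\bb_i$, $\theta_i$, and $t_i$ always refer to $\bp$. Write $\bp'=\bp+\delta\be$ with $\|\be\|=1$. The vector $\be$ can be nearly parallel to vectors from at most one arc. Hence, there is an index $i_0\in\{1,\dots,J\}$, depending only on $(\bp,\bp')$, such that $|\det[\be,\bb_i]|\gtrsim1$ for all $i\ne i_0$. At fixed $\theta_i$, the angle of $\bp'-\ba_i=t_i\bu_i+\delta\be$ has $t_i$-derivative $\delta\det[\be,\bu_i]/\|\bp'-\ba_i\|^2$. Therefore,
\begin{align}
\Big|\frac{\partial\phi_i'}{\partial t_i}\Big|\asymp R\delta,\qquad\frac{\partial^d\phi_i'}{\partial t_i^d}=O(R\delta)\ \text{ for each }d\ge2,\qquad i\ne i_0. \label{eq:radial}
\end{align}

\textit{2) Distant positions}: Suppose that $\delta\ge R^{-1+\eta}$, and let $i\ne i_0$. Expand both factors of $K_i$ in Fourier series. If $l'\neq0$, integration by parts in $t_i$ using \eqref{eq:radial} gives $\Ex_{\ba_i}e^{\mathrm j2\pi(l\phi_i+l'\phi_i')}=O(R^{-\eta A})$ for every fixed $A$. This bound is uniform in $l$, because $\phi_i$ does not depend on $t_i$. If $l'=0$ and $l\ne0$, we use \eqref{eq:angular}. Thus, $K_i=1+O(1/R)$ uniformly. The remaining factor $K_{i_0}$ is nonnegative, and its average over $(y,y')$ is exactly one. Hence,
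\begin{align}
G\le1+O(1/R)\quad\text{if }\delta\ge R^{-1+\eta}. \label{eq:far}
\end{align}

\textit{3) Nearby positions}: Suppose that $\delta<R^{-1+\eta}$, and put $\sigma=\min\{1,\max\{\varepsilon,R\delta\}\}$. The phase $\phi_i'$ differs from $\ip{\bw'}{\bb_i}-y'$ by $O(R\delta)$. So the product $\prod_i\Psi(\phi_i)\Psi(\phi_i')$ vanishes unless
\begin{align}
\nz{\ip{\bw}{\bb_i-\bb_1}}\le2\varepsilon\quad\text{and}\quad\nz{\ip{\bw'}{\bb_i-\bb_1}}\le C\sigma\qquad\text{for all }i. \label{eq:event}
\end{align}
This event involves only $\bw$, $\bw'$, and $\bm\theta=(\theta_1,\dots,\theta_J)$. Fix these variables, bound the antenna densities by constants, and integrate out the other variables as follows.

For $i\ne i_0$, the integral of $\Psi(\phi_i')$ over the interval of possible $t_i$ is $\lesssim1/\sigma$. Indeed, it is always $\lesssim1/\varepsilon$, and a change of variables using \eqref{eq:radial} shows that it is also $\lesssim(1+R\delta)/(R\delta)$. Next, the average of $\Psi(\phi'_{i_0})$ over $y'$ is one. Finally, the average of $\prod_i\Psi(\phi_i)$ over $y$ is $\lesssim\varepsilon^{-(J-1)}$. Thus,
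\begin{align}
G\lesssim(\varepsilon\sigma)^{-(J-1)}\int_{I_1\times\dots\times I_J}\Pr\nolimits_{\bw,\bw'}\big(\text{\eqref{eq:event} holds}\big)\,d\bm\theta. \label{eq:G1}
\end{align}

Three distinct points of a circle are not collinear. So $\bb_2-\bb_1$ and $\bb_3-\bb_1$ form a basis of $\R^2$, with determinant bounded away from zero. For $i\ge4$, let $\bc_i\in\R^2$ be the coordinate vector of $\bb_i-\bb_1$ in this basis. For $\bg\in\Z^2$, let $\bw_{\bg}$ be the vector whose inner products with the two basis vectors are the entries of $\bg$. Then
\begin{align}
\|\bw_{\bg}\|\asymp\|\bg\|,\qquad\ip{\bg}{\bc_i}=\ip{\bw_{\bg}}{\bb_i-\bb_1}. \label{eq:wg}
\end{align}
Call $\bg$ admissible if $\bw_\bg$ is within distance one of $\mathcal V$. This condition involves only $\theta_1,\theta_2,\theta_3$. For large $R$, it implies that $\|\bg\|\asymp R$ and that $|\partial\ip{\bg}{\bc_i}/\partial\theta_i|\asymp R$ on $I_i$ for $i\ge4$.

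The cases $i=2,3$ of \eqref{eq:event} put $\bw$ within $O(\varepsilon)$ of some $\bw_\bg$ with $\bg$ admissible. They put $\bw'$ within $O(\sigma)$ of some $\bw_{\bg'}$ with $\|\bg'\|\asymp R$. The set $\mathcal V$ has area $\asymp R^2$, and $J-3=k+2$. So \eqref{eq:G1} yields
\begin{align}
G\lesssim R^{-4}(\varepsilon\sigma)^{-(k+2)}\sum_{\|\bg\|,\|\bg'\|\asymp R}\mu(\bg,\bg'), \label{eq:G2}
\end{align}
where $\mu(\bg,\bg')$ is the measure of the set of $\bm\theta\in I_1\times\dots\times I_J$ for which $\bg$ is admissible and
\begin{align}
\nz{\ip{\bg}{\bc_i}}\le C\varepsilon,\qquad\nz{\ip{\bg'}{\bc_i}}\le C\sigma,\qquad i=4,\dots,J. \label{eq:cond}
\end{align}

\textit{4) Bounds on $\mu(\bg,\bg')$}: For fixed $\theta_1,\theta_2,\theta_3$ and admissible $\bg$, the first condition in \eqref{eq:cond} confines $\theta_i$ to $O(R)$ intervals of length $O(\varepsilon/R)$. Hence, in all cases,
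\begin{align}
\mu(\bg,\bg')\lesssim\varepsilon^{k+2}. \label{eq:par}
\end{align}
We claim that, if $\bg$ and $\bg'$ are linearly independent, then
\begin{align}
\mu(\bg,\bg')\lesssim\varepsilon^{k+2}\sigma^2\omega^{k/2},\qquad\omega=\max\{\sigma,R^{-1/4}\}. \label{eq:nonpar}
\end{align}

First, consider one index $i\ge6$, with $\theta_1,\dots,\theta_5$ fixed and $\bg$ admissible. We show that the set $\Theta\subset I_i$ on which \eqref{eq:cond} holds for this index has measure $|\Theta|\lesssim\varepsilon\sqrt\omega$. Since $|\Theta|\lesssim\varepsilon$, we may assume that $\omega$ is smaller than a suitable constant. Suppose that $N_0$ integers occur as the integer nearest to $\ip{\bg}{\bc_i}$ on $\Theta$. Then $|\Theta|\lesssim N_0\varepsilon/R$. Choose one point of $\Theta$ for each of these integers. Both inner products in \eqref{eq:cond} have $\theta_i$-derivative $O(R)$ on the whole circle. So the chosen points are $\gtrsim1/R$ apart, and the intervals of radius $\omega/R$ about them lie in
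\begin{align}
\Theta^*=\big\{\theta_i\in\R/2\pi\Z:\ \nz{\ip{\bg}{\bc_i}}\le C\omega,\ \nz{\ip{\bg'}{\bc_i}}\le C\omega\big\}.
\end{align}
It follows that $|\Theta|\lesssim(\varepsilon/\omega)|\Theta^*|$.

With $L=\lfloor1/(2C\omega)\rfloor$ and $C\geq1$, the kernel $\Phi_L(x)$ is at least $4/\pi^2$ when $\nz{x}\le C\omega$. Its Fourier coefficients are $O(\omega)$ and vanish at frequencies above $1/\omega$. Moreover, by \eqref{eq:wg}, for nonzero $\mathbf h\in\Z^2$,
\begin{align}
\Big|\int_0^{2\pi}e^{\mathrm j2\pi\ip{\mathbf h}{\bc_i}}\,d\theta_i\Big|=2\pi\big|\mathrm J_0(2\pi\|\bw_{\mathbf h}\|)\big|\lesssim\|\mathbf h\|^{-1/2},
\end{align}
where $\mathrm J_0$ is the Bessel function. Majorizing the indicator of $\Theta^*$ by a multiple of a product of two such kernels gives
\begin{align}
|\Theta^*|\lesssim\omega^2\Big(1+\sum_{0<\max\{|l|,|l'|\}\le1/\omega}\|l\bg+l'\bg'\|^{-1/2}\Big). \label{eq:bessel}
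\end{align}
Call a term short if $\|l\bg+l'\bg'\|<\omega\|\bg\|/2$. Two short terms with linearly independent $(l,l')$ would give $\|\bg\|<\|\bg\|$ by Cramer's rule. So the vectors in the short terms are distinct nonzero multiples of one nonzero integer vector, and there are at most $2/\omega$ of them. They contribute $\lesssim\sum_{d\le1/\omega}d^{-1/2}\lesssim\omega^{-1/2}$ to the sum. The other terms contribute $\lesssim\omega^{-2}(\omega R)^{-1/2}\le\omega^{-1/2}$, because $\omega\ge R^{-1/4}$. Thus, $|\Theta^*|\lesssim\omega^{3/2}$ and $|\Theta|\lesssim\varepsilon\sqrt\omega$.

It remains to integrate the conditions for $i=4,5$ over $\theta_1,\dots,\theta_5$. We show that the map $(\theta_1,\dots,\theta_5)\mapsto(\bc_4,\bc_5)\in\R^4$ has a surjective differential. Take a variation $\dot\bb_1,\dots,\dot\bb_5$ in its kernel. There is an affine map with $\dot\bb_i=\mathbf A\bb_i+\mathbf d$ for $i=1,2,3$. Since $\dot\bc_4=\dot\bc_5=\mathbf0$, the same formula holds for $i=4,5$. Each $\dot\bb_i$ is tangent to the circle, so $\ip{\bb}{\mathbf A\bb+\mathbf d}$ vanishes at five distinct unit vectors $\bb$. It is a trigonometric polynomial of degree at most two in the angle of $\bb$, and therefore it vanishes identically. Its odd and even parts give $\mathbf d=\mathbf0$ and $\mathbf A^T=-\mathbf A$. The kernel thus consists of the common rotations, and the differential has rank four.

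By compactness, the image of Lebesgue measure on $I_1\times\dots\times I_5$ has a bounded density and bounded support in $\R^4$. Since $\bg,\bg'$ are linearly independent integer vectors, the map $\bc\mapsto(\ip{\bg}{\bc},\ip{\bg'}{\bc})$ preserves the uniform measure on $\R^2/\Z^2$. The conditions for $i=4,5$ therefore hold on a set of measure $\lesssim(\varepsilon\sigma)^2$. Multiplication by $(\varepsilon\sqrt\omega)^k$ proves \eqref{eq:nonpar}.

\textit{5) The variance}: Linearly dependent $\bg,\bg'$ are multiples of one integer vector $\bg_0$. The number of such pairs in \eqref{eq:G2} is thus $\lesssim\sum_{0<\|\bg_0\|\lesssim R}(R/\|\bg_0\|)^2\lesssim R^2\log R$. There are $O(R^4)$ other pairs. Substituting \eqref{eq:par} and \eqref{eq:nonpar} in \eqref{eq:G2}, we obtain
\begin{align}
G\lesssim R^{-2}\sigma^{-(k+2)}\big(\log R+R^2\sigma^2\omega^{k/2}\big).
\end{align}
Divide the nearby pairs $(\bp,\bp')$ into $O(\log R)$ classes according to the dyadic size of $\sigma\in[\varepsilon,1]$. In each class, $\delta\lesssim R^{-1+\eta}\sigma$, so the class has probability $\lesssim R^{-2+2\eta}\sigma^2$. Its contribution to $\Ex Y^2$ is
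\begin{align}
\lesssim R^{2\eta}\Big(R^{-4}\sigma^{-k}\log R+R^{-2}\sigma^{2-k/2}+R^{-2-k/8}\sigma^{2-k}\Big). \label{eq:three}
\end{align}
Recall that $\sigma\le1$ and $\sigma^{-k}\le R^{4-\eta_0}$. The first term in parentheses is at most $R^{-\eta_0}\log R$, and the second is at most $R^{-\eta_0/2}$. The third is at most $R^{-2}$ if $k\le2$. If $k\ge3$, it is at most $R$ raised to the power
\begin{align}
-2-\frac k8+(4-\eta_0)\Big(1-\frac2k\Big)=\Big(2-\frac k8-\frac8k\Big)-\eta_0\Big(1-\frac2k\Big)\le-\frac{\eta_0}3.
\end{align}
Since $2\eta=\eta_0/6$, all nearby pairs together contribute $O(R^{-\eta_0/7})$. With \eqref{eq:far} and $\Ex Y=1+O(1/R)$, this gives $\operatorname{Var}Y\lesssim R^{-\eta_0/7}$. By Chebyshev's inequality, $\Pr(Y=0)\lesssim\varepsilon^{\tau\eta_0/7}$. This is summable over dyadic $\varepsilon$, and the Borel-Cantelli lemma completes the proof.
\end{IEEEproof}

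\begin{IEEEproof}[Proof of Theorem~\ref{thm:worst}]
Proposition~\ref{prop:second} with $J=M$ shows that the exponent of $\inf_\bp V$ is at most $(M-5)/4$. For $M\ge6$, Proposition~\ref{prop:first} applied to a spanning tree shows that it is at least $(M-5)/4$. For $M=5$, the bound $V\ge1/4$ suffices.

Put $r=\lfloor4\rho\rfloor+4$, so that $r-4<4\rho<r-3$. Choose $\eta\in(0,1)$ with $\rho/(1+\eta)>(r-4)/4$ and $\rho/(1-\eta)<(r-3)/4$. Apply Proposition~\ref{prop:second}, with $\varepsilon=Q^{-1-\eta}$ and $\tau=\rho/(1+\eta)$, to a set of $\min\{r+1,M\}\ge5$ antennas that forms $E(r)$ pairs. By \eqref{eq:fejer}, $\max_\bp P_Q\ge E(r)/(M_tM_r)-o(1)$.

For the reverse inequality, apply Proposition~\ref{prop:first} with $\varepsilon=Q^{-1+\eta}$ and $\tau=\rho/(1-\eta)$. For large $Q$, every $\bp\in\mathcal S$, and every $\bw$ in the annulus, the pairs with $\nz{x_{mn}}\le\varepsilon$ contain no forest with $r+1$ edges. By Proposition~\ref{prop:graph} and \eqref{eq:fejer}, $\max_\bp P_Q\le E(r)/(M_tM_r)+Q^{-2\eta}$.
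\end{IEEEproof}

{\bf Remarks:} The limits in \eqref{eq:worst} do not depend on the size of $\mathcal S$. For almost every geometry, restricting surveillance to a smaller fixed disc does not recover the typical exponent. Each added antenna, whether it transmits or receives, raises the typical exponent by $1/2$ and the guaranteed exponent by $1/4$.

\section{Numerical Examples}
\label{sec:num}

We evaluate the formulas for the array size of \cite{sun}, namely $M_t=3$ and $M_r=10$. The values below are exact limits, not simulation results.

\subsection{Peak Sidelobe Levels}

For this array, $E(2)=2$, $E(3)=4$, and $E(r)=3(r-2)$ for $4\le r\le12$. Table~\ref{tab:psl} lists the limits given by Theorems~\ref{thm:typical} and \ref{thm:worst}. The worst position differs from a typical one well before full ambiguity appears. At $\rho=0.4$, for instance, the limiting sidelobes are $9/30$ and $2/30$, a gap of $6.5$ dB. For orientation, the speed of the target in \cite{sun} is $5.9\,\lambda/T_{\rm PRI}$, and $5.9\approx128^{0.37}$ for the $Q=128$ pulses used there.

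\begin{table}[h]
\centering
\caption{Exponent of the aliasing radius and limiting peak sidelobe level for $M_t=3$, $M_r=10$}
\label{tab:psl}
\begin{tabular}{lcccccc}
\toprule
 & Exponent & $\rho=0.4$ & $\rho=0.9$ & $\rho=1.1$ & $\rho=2.1$ & $\rho=5.1$\\
\midrule
Generic carriers, typical position & $14$ & $2/30$ & $3/30$ & $4/30$ & $6/30$ & $12/30$\\
Common carrier, typical position & $5$ & $2/30$ & $4/30$ & $6/30$ & $12/30$ & $1$\\
Common carrier, worst position & $2$ & $9/30$ & $15/30$ & $18/30$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Uniform Circular Geometry}

The exceptional sets in both theorems cannot be removed. In the circular geometry of \cite{sun}, the transmitters lie at multiples of $120^\circ$ and the receivers at multiples of $36^\circ$ on circles about the origin. Use a common carrier, and place the target at the origin, which is outside the area simulated there. Let $\varphi$ be the golden ratio, let $F_l$ be the $l$-th Fibonacci number, and take $\bw=[2F_l,0]^T$. Then every $\ip{\bw}{\bu_m}$ is an integer, and every $\ip{\bw}{\bu_n}$ is one of $\pm2F_l$, $\pm\varphi F_l$, and $\pm(\varphi-1)F_l$. Since $|\varphi F_l-F_{l+1}|=\varphi^{-l}$, all $30$ pairs satisfy $\nz{x_{mn}}\le\varphi^{-l}$.

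Hence, $V(\mathbf0,\varepsilon)\lesssim1/\varepsilon$, and $P_Q(\mathbf0,\rho)\to1$ for every $\rho>1$. If $\mathcal S$ contains the center, the worst-case exponent of this symmetric array is at most $1$. By Theorem~\ref{thm:worst}, almost every perturbation of its antenna positions raises the exponent to $2$.

\section{Summary}
\label{sec:summ}

We showed that the data matrices of a WS-MIMO radar jointly determine velocities far beyond the aliasing limit of each matrix. On a common carrier, the unambiguous velocity grows with the number of pulses with exponent $(M_t+M_r-3)/2$ at almost every position of every geometry. It grows with exponent $(M_t+M_r-5)/4$ at the worst position of almost every geometry. Generic carriers raise the first exponent to $(M_tM_r-2)/2$. We also obtained the corresponding limits of the peak velocity sidelobe and showed that they persist under reduced-rate sampling.

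These results are asymptotic and do not supply explicit constants for a given $Q$. They describe a physical radar of bandwidth $B$ only while the narrowband model holds, which requires in particular $Q\|\bw\|\ll f_c/B$. At larger offsets, range migration carries further velocity information. The sidelobe level exactly at the jumps of the staircases, and the worst position under distinct carriers, remain open.

\end{document}
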